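# Robust Change Detection for Large-Scale Data Streams: Optimality at All Contamination Levels Simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract:** We monitor $K$ independent data streams for a change from density $f_0$ to density $f_1$ in $m$ of them, while a fraction $\epsilon$ of the observations are arbitrary outliers. Neither $m$ nor $\epsilon$ is known. Zhang, Mei and Shi introduced a worst-case asymptotic efficiency score for this problem and bounded it from below for their $L_\alpha$-CUSUM schemes. We show that one recursive scheme attains the largest possible score for all $m$ and all $\epsilon$ at once. The only assumption is that the Kullback–Leibler divergence of $f_1$ from $f_0$ is positive and finite. A window-limited version is also optimal to second order. At nominal average run length $\gamma$, with $m\log(K/m)\le\log\gamma$, its delay exceeds that of the best equally reliable rule that knows $m$ and $\epsilon$ by $O(1+m\log^2(K/m)/\log\gamma)$. This holds at every positive contamination level below breakdown, and the order is sharp when the contamination may differ between affected and unaffected streams. We also find the false alarm breakdown point of both schemes, and show that simultaneous optimality determines the false alarm exponent at every level.

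## 1. Introduction

A system that monitors many sensors should react to a persistent change in a few of them and ignore isolated gross errors. Its designer usually knows neither how many sensors will be affected nor how frequent the gross errors are. Zhang, Mei and Shi [20] studied this problem under Huber's contamination model. Their worst-case asymptotic efficiency score (WAE) is the limiting ratio of the logarithm of the worst-case average run length (ARL) to the worst-case delay. Their Theorem 4.3 bounds the WAE of $L_\alpha$-CUSUM schemes from below for fixed $K$, and their Theorem 5.1 gives the false alarm breakdown point. These schemes do not use the contamination level $\epsilon$. The question of optimality was left open.

Without outliers, the multi-stream problem has been studied extensively [11, 19, 8]. Fellouris and Sokolov [2] proved that for fixed $K$, not knowing the affected subset costs only a bounded extra delay. For Gaussian streams and $K\to\infty$, Chan [1] found the optimal delay when the affected streams are many compared with $\log\gamma$; see also [3].

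With outliers, the optimality results we know of fix the contamination class in advance. Huber [5] found its least favorable pair. Unnikrishnan, Veeravalli and Meyn [18] proved that the CUSUM built on this pair is minimax for one stream, and Hou, Bidkhori and Banerjee [4] treated several streams with known least favorable laws. Saha and Ramdas constructed robust sequential tests for composite hypotheses [14], and studied optimality at every alternative to a given null class [15]. The detector of Tang, Chen, Li and Yu [17] allows unknown means and takes $\epsilon$ as an input.

Huber's clipping constants depend on $\epsilon$, so one might expect optimality at one level to rule out optimality at another. We show that it does not. Our contributions are as follows.

1. One recursive scheme has the largest possible WAE for every $\epsilon$ and every $m$ (Theorem 4.4). To our knowledge this is new even for $K=1$. It rests on an inequality for the divergence between two Huber neighborhoods of different radii (Lemma 4.1).
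2. For fixed $K$, not knowing $\epsilon$ and $m$ costs only a bounded extra delay. Our bounds are uniform in $K$, and they give the exact order of this cost as $K$ grows (Theorems 4.4 and 4.5).
3. Our schemes have breakdown point $\tau/(1+\tau)$, where $\tau$ is the total variation distance between $f_0$ and $f_1$. Every simultaneously optimal scheme has worst-case ARL $\gamma^{a(\epsilon)+o(1)}$, for one explicit function $a$ (Theorem 5.1).

Section 2 states the problem and Section 3 defines the schemes. Section 4 treats efficiency and Section 5 treats breakdown. Section 6 gives a Gaussian example and Section 7 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

Let $f_0,f_1$ be known densities. Throughout we assume only that
$$0<\mathrm{KL}(f_1\|f_0)=\int f_1\log(f_1/f_0)<\infty .$$
For $\epsilon\in[0,1)$ and $i=0,1$, let
$$\mathcal H_{i,\epsilon}=\{(1-\epsilon)f_i+\epsilon g:\ g\text{ a density}\}.$$
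This is the set of densities $h\ge(1-\epsilon)f_i$, so it grows with $\epsilon$.

The observations $X_{k,n}$, $1\le k\le K$, $n\ge1$, are independent. They have density $h_0$, except that those with $k\in S$ and $n\ge\nu$ have density $h_1$. The set $S$ and the time $\nu$ are unknown, and $\nu=\infty$ means no change. A procedure is a stopping time $T\ge1$ for the filtration $(\mathcal F_n)$ of the data. Its worst-case ARL and its delay in the sense of Lorden [9] are
$$\mathrm{ARL}_\epsilon(T)=\inf_{h_0\in\mathcal H_{0,\epsilon}}\mathbf E^{(\infty)}_{h_0}T,$$
$$\mathbf D_m(T;h_0,h_1)=\max_{|S|=m}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbf E^{(\nu,S)}_{h_0,h_1}\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$
Let $\mathbf D_{m,\epsilon}(T)$ be the supremum of this delay over $h_0\in\mathcal H_{0,\epsilon}$ and $h_1\in\mathcal H_{1,\epsilon}$. Let $\overline{\mathbf D}_{m,\epsilon}(T)\ge\mathbf D_{m,\epsilon}(T)$ be the supremum over $h_1\in\mathcal H_{1,\epsilon}$ and all densities $h_0$.

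A family $T=\{T_\gamma\}$ is *calibrated* if $\mathrm{ARL}_0(T_\gamma)\ge\gamma$ and $\log\mathrm{ARL}_0(T_\gamma)\sim\log\gamma$ as $\gamma\to\infty$. The efficiency score and the false alarm breakdown point of [20] are
$$\mathrm{WAE}_m(T,\epsilon)=\lim_{\gamma\to\infty}\frac{\log\mathrm{ARL}_\epsilon(T_\gamma)}{\mathbf D_{m,\epsilon}(T_\gamma)},\tag{2.1}$$
$$\epsilon^*(T)=\inf\{\epsilon:\ \log\mathrm{ARL}_\epsilon(T_\gamma)=o(\log\gamma)\}.$$
The ratio in (2.1) is read as $0$ if the delay is infinite. In [20] the threshold is indexed so that $\mathrm{ARL}_0\sim\gamma$. Reindexing a calibrated family in that way changes neither quantity.

For a finer comparison we use the *regret*
$$\mathrm{Reg}_{m,\epsilon}(T)=\overline{\mathbf D}_{m,\epsilon}(T)-\inf\big\{\mathbf D_{m,\epsilon}(T'):\ \mathrm{ARL}_\epsilon(T')\ge\mathrm{ARL}_\epsilon(T)\big\}.$$
The competitor $T'$ may be designed for the given $m$ and $\epsilon$.

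We write
$$\tau=\int(f_1-f_0)^+,\qquad \bar\epsilon=\frac{\tau}{1+\tau},\qquad \ell_m=m\log\frac Km .$$
The letter $J$ denotes a compact interval of positive length in $(0,\bar\epsilon)$. Unless stated otherwise, the positive constants $c,C,b_0$ depend only on $f_0,f_1,J$, and may change from line to line. They never depend on $K$, $m$ or the threshold.

## 3. The proposed method

We test many pre-change contamination levels $u$ in parallel, each with its own threshold, and stop when all of them are rejected. Each level $u$ is tested against many post-change levels $v$.

### 3.1. Robust local statistics

Put $L=f_1/f_0$, with $L=1$ where $f_0=0$, and write $\mathbf E_i$ for expectation under $f_i$. For $u,v\in(0,\bar\epsilon]$, define $B(u)\ge1\ge A(v)>0$ by
$$\mathbf E_0\big(L/B(u)-1\big)^+=\frac u{1-u},\qquad \mathbf E_0\big(A(v)-L\big)^+=\frac v{1-v}.\tag{3.1}$$
Appendix A shows that the solutions exist and are unique. Set $B(0)=\infty$ and $A(0)=0$. Huber's least favorable densities [5] are
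$$q_0^u=(1-u)f_0\max\{1,L/B(u)\}\in\mathcal H_{0,u},\qquad q_1^v=(1-v)f_0\max\{L,A(v)\}\in\mathcal H_{1,v}.$$
Their log-likelihood ratio is $\psi_{u,v}(L)$, where
$$\psi_{u,v}(y)=\log\frac{1-v}{1-u}+\log\min\big\{\max\{y,A(v)\},B(u)\big\}.$$
Define
$$I(u,v)=\mathrm{KL}(q_1^v\|q_0^u),\qquad I(\epsilon)=I(\epsilon,\epsilon).$$

For stream $k$ we use either moving sums or CUSUM statistics:
$$Z^{u,v}_{k,n}(w)=\sum_{i=n-w+1}^n\psi_{u,v}(L(X_{k,i})),\qquad W^{u,v}_{k,n}=\big(W^{u,v}_{k,n-1}+\psi_{u,v}(L(X_{k,n}))\big)^+,$$
with $W^{u,v}_{k,0}=0$. We write $Z^{u,v}_n(w)$ and $W_n^{u,v}$ for the corresponding vectors in $\mathbb R^K$.

### 3.2. Global monitoring statistics

Let $b=\log\gamma\ge2$. Level $u$ receives the threshold $b\,a(u)$, where
$$a(u)=\exp\Big\{-\int_0^u\frac{B(s)-1}{(1-s)I(s)}\,ds\Big\},\qquad 0\le u<\bar\epsilon .\tag{3.2}$$
Streams are combined by a penalized sum of the largest coordinates:
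$$F(z)=\max_{S\ne\emptyset}\Big\{\sum_{k\in S}z_k-p_{|S|}\Big\},\qquad p_r=\log\Big[r(r+1)\binom Kr\Big].$$
This is a weighted maximum over subsets, as in [2], and one sort computes it.

With $\beta=\lceil\sqrt b\,\rceil$, define two grids and a penalty:
$$U=\{i\bar\epsilon/\beta^2:0\le i<\beta^2\},\qquad V=\{j\bar\epsilon/\beta:1\le j<\beta\},\qquad \pi(u,v)=2+\beta|u-v|/\bar\epsilon .$$
For every $u$,
$$\sum_{S\neq\emptyset}e^{-p_{|S|}}\le1,\qquad \sum_{v\in V}e^{-\pi(u,v)}\le\frac{2e^{-2}}{1-e^{-1}}<1.\tag{3.3}$$

The recursive scheme is
$$N^{\rm rec}(b)=\inf\Big\{n\ge1:\ \min_{u\in U}\max_{v\in V}\Big[F\big((1-\tfrac1b)W_n^{u,v}-\log b\big)-\pi(u,v)-b\,a(u)\Big]\ge\log2\Big\},$$
where $\log b$ is subtracted from each coordinate. It stores $O(b^{3/2})$ numbers per stream and uses $O(b^{3/2}K\log(2K))$ operations per time step.

The second scheme is window-limited, in the manner of Lai [6]. With $w_b=\lceil(b+\log K)^2\rceil$, it is
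$$N^{\rm win}(b)=\inf\Big\{n\ge1:\ \min_{u\in U}\max_{v\in V}\max_{1\le w\le n\wedge w_b}\Big[F\big(Z_n^{u,v}(w)\big)-\pi(u,v)-b\,a(u)\Big]\ge0\Big\}.$$
Both schemes are determined by $f_0,f_1,K$ and $\gamma$.

## 4. Worst-case asymptotic efficiency score

Suppose that the true level is $v$. To first order, rejecting level $u$ takes $b\,a(u)/(mI(u,v))$ steps. The schemes wait for the slowest of these tests, so they can be optimal at level $v$ only if the slowest test is the one with $u=v$. The next lemma shows that (3.2) achieves this for every $v$.

**Lemma 4.1.** *The function $I(u,v)$ is continuous on $[0,\bar\epsilon]^2$ and positive except at $(\bar\epsilon,\bar\epsilon)$. In the interior, $\partial_u\partial_v\log I<0$. The function $a$ is positive and continuous, $a(0)=1$, and $a$ has a continuous negative derivative on $(0,\bar\epsilon)$. Moreover,*
$$\frac{I(u,v)}{I(v)}-\frac{a(u)}{a(v)}\ge c(u-v)^2\qquad(u\in[0,\bar\epsilon),\ v\in J),\tag{4.1}$$
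$$\frac{I(u,v)}{I(v)}-\frac{a(u)}{a(v)}\le C(u-v)^2\qquad(u,v\in J).\tag{4.2}$$

We first give the false alarm and delay properties of the schemes. They hold for every $K$.

**Theorem 4.1.** *Let $N$ be either scheme. Then $\mathrm{ARL}_0(N(b))\ge e^b$. For $b\ge b_0$ and $\epsilon\in J$,*
$$\log\mathrm{ARL}_\epsilon(N(b))\ge a(\epsilon)b-C .$$

**Theorem 4.2.** *For $b\ge b_0$, $\epsilon\in J$ and $1\le m\le K$,*
$$\overline{\mathbf D}_{m,\epsilon}(N^{\rm win}(b))\le\frac{a(\epsilon)b+\ell_m}{mI(\epsilon)}+C\Big(1+\frac{\min\{\ell_m,\ \ell_m^2/b\}}m\Big).$$
*The same bound holds for $N^{\rm rec}(b)$ with $C\log b$ added.*

Next we bound the delay of an arbitrary procedure from below.

**Theorem 4.3.** *Let $T$ be a stopping time, $1\le m\le K$ and $u,v\in[0,\bar\epsilon)$. Put $G=\log\mathbf E^{(\infty)}_{q_0^u}T$ and $d=\mathbf D_m(T;q_0^u,q_1^v)$.*

*(a) We have $G\le mI(u,v)d+Cm$. Here $C$ depends only on $f_0,f_1,u,v$, and is uniform over $u,v\in J$.*

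*(b) Let $\kappa>0$. If $u,v\in J$ and $G\ge\kappa\ell_m$, then $G+\ell_m\le mI(u,v)d+Cm$, where $C$ may also depend on $\kappa$.*

These bounds give the main result.

**Theorem 4.4.** *Let $b=\log\gamma$.*

*(a) Fix $1\le m\le K$ and a calibrated family. The upper limit of the ratio in (2.1) is at most $mI(\epsilon)$ if $\epsilon<\bar\epsilon$, and is $0$ if $\epsilon\ge\bar\epsilon$.*

*(b) For fixed $K$, both schemes are calibrated, and*
$$\mathrm{WAE}_m(N^{\rm rec},\epsilon)=\mathrm{WAE}_m(N^{\rm win},\epsilon)=mI(\epsilon)\qquad\text{for all }\epsilon\in[0,\bar\epsilon),\ 1\le m\le K .$$
*If $K$ and $m$ vary with $\gamma$ so that $m\log(Kb/m)=o(b)$, the ratio in (2.1) is still $(1+o(1))\,mI(\epsilon)$ for both schemes.*

*(c) For $b\ge b_0$, $\epsilon\in J$ and all $m\le K$ with $\ell_m\le b$,*
$$\mathrm{Reg}_{m,\epsilon}(N^{\rm win}(b))\le C\Big(1+\frac{m\log^2(K/m)}{\log\gamma}\Big).$$

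Parts (a) and (b) replace the lower bound of [20, Theorem 4.3] by the optimal value. No choice of $\alpha$ in an $L_\alpha$-CUSUM scheme, and no other procedure, has a higher score at any pair $(m,\epsilon)$. Part (c) gives the second-order optimality of [2] with an unknown contamination level and a growing number of streams.

The last term in (c) cannot be removed.

**Theorem 4.5.** *Let $\kappa\in(0,1)$, $2\le m\le K/4$ and $\ell_m\le b$. Suppose that a stopping time $T$ satisfies $\kappa b\le\log\mathrm{ARL}_\epsilon(T)\le b/\kappa$ for all $\epsilon\in J$. Then*
$$1+\sup_{\epsilon\in J}\ \max_{j\in\{1,m\}}\mathrm{Reg}_{j,\epsilon}(T)\ \ge\ c\Big(1+\frac{m\log^2(K/m)}b\Big),$$
*where $c$ may also depend on $\kappa$. For $b\ge b_0$, the scheme $N^{\rm win}(b)$ satisfies the hypothesis with some $\kappa=\kappa(f_0,f_1,J)$, and attains this bound up to a constant factor.*

For example, suppose that one or two streams may change. Within the range of the theorem, bounded regret at all levels in $J$ is possible exactly when $\log K=O(\sqrt{\log\gamma})$. Theorem 4.5 uses the fact that regret is defined through $\overline{\mathbf D}$, so that the unaffected streams may be more contaminated than the affected ones. The other lower bounds do not use this.

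## 5. Breakdown point analysis

Theorem 4.1 guarantees an ARL of order $\gamma^{a(\epsilon)}$ at level $\epsilon$. This exponent is forced on every simultaneously optimal procedure.

**Theorem 5.1.** *Fix $K$, and let $T$ be a calibrated family.*

*(a) If $\log\mathbf D_{K,v}(T_\gamma)=o(\log\gamma)$ for every $v<\bar\epsilon$, then $\epsilon^*(T)\le\bar\epsilon$. Both schemes satisfy this condition, and*
$$\epsilon^*(N^{\rm rec})=\epsilon^*(N^{\rm win})=\bar\epsilon=\frac\tau{1+\tau}.$$

*(b) If $\mathrm{WAE}_K(T,\epsilon)=KI(\epsilon)$ for all $\epsilon\in(0,\bar\epsilon)$, then for all such $\epsilon$,*
$$\frac{\log\mathrm{ARL}_\epsilon(T_\gamma)}{\log\gamma}\to a(\epsilon),\qquad \frac{\mathbf D_{K,\epsilon}(T_\gamma)}{\log\gamma}\to\frac{a(\epsilon)}{KI(\epsilon)} .$$

Full efficiency on clean data is therefore compatible with the largest breakdown point that part (a) allows. Unlike [20, Theorem 5.1], this result needs no location structure.

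## 6. A Gaussian example

Take $f_0=N(0,1)$ and $f_1=N(1,1)$, as in [20], and let $\Phi$ be the standard normal distribution function. Then $A=1/B$, and $k=\log B(\epsilon)$ solves
$$e^{-k}\Phi(\tfrac12-k)-\Phi(-\tfrac12-k)=\epsilon/(1-\epsilon).$$
Also $\tau=2\Phi(1/2)-1\approx0.383$. The table compares our schemes with the CUSUM-based schemes and with the choice $\alpha=0.51$, which maximizes the breakdown point in [20].

| Scheme | Guaranteed WAE at $\epsilon=0$ | Breakdown point |
|---|---|---|
| CUSUM ($\alpha=0$) | $0.50\,m$ | $0$ |
| $L_\alpha$-CUSUM, $\alpha=0.51$ | $0.40\,m$ | $0.233$ |
| $N^{\rm rec}$ and $N^{\rm win}$ | $0.50\,m$ | $0.277$ |

The entry $0.40$ is the bound $\lambda(\alpha)I_1(\alpha)\approx2.583\times0.155$ of [20, Theorem 4.3], in the notation of that paper. Between the last two breakdown points, that theorem gives score zero for every $\alpha$, while our score is positive. These values are asymptotic, and we have not run simulations.

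## 7. Conclusion

An unknown contamination level causes no loss in the worst-case asymptotic efficiency score. The extra delay it causes has order $1+m\log^2(K/m)/\log\gamma$, in the sense of Theorems 4.4 and 4.5.

Three limitations remain. The regret bound is locally uniform on $(0,\bar\epsilon)$, and at $\epsilon=0$ we prove only first-order optimality. When $m\log(K/m)$ is much larger than $\log\gamma$, Theorems 4.1 and 4.2 still hold, but we do not claim optimality. Finally, the penalties were chosen for the proofs and may be conservative at moderate $\gamma$.

## Appendix

### A. Proof of Lemma 4.1

**Clipping constants.** The functions $\chi_0(x)=\mathbf E_0(xL-1)^+$ and $\chi_1(x)=\mathbf E_0(x-L)^+$ are continuous and convex on $[0,1]$. They equal $0$ at $0$ and $\tau=\bar\epsilon/(1-\bar\epsilon)$ at $1$. Hence $\chi_i(x)/x$ is nondecreasing, and $\chi_i$ is strictly increasing where it is positive. So (3.1) has unique solutions, $A$ increases and $B$ decreases.

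If $x<x'$ and $\chi_i(x)>0$, then $x'/x\le\chi_i(x')/\chi_i(x)$. Therefore $\log A$ and $\log B$ are locally Lipschitz on $(0,\bar\epsilon]$.

**Derivatives.** On $\{L>B(u)\}$ we have $q_1^v=(1-v)f_1$. Thus
$$I(u,v)=Q_1(v)-\log(1-u)-(1-v)Q_0(u),\tag{A.1}$$
where
$$Q_0(u)=\mathbf E_1\log^+\frac L{B(u)},$$
$$Q_1(v)=\mathrm{KL}(q_1^v\|f_0)=\log(1-v)+(1-v)\,\mathbf E_0\big[(L\vee A(v))\log(L\vee A(v))\big].$$
By (3.1), $A(0+)\le L\le B(0+)$ almost surely under $f_0$. Since $\mathbf E_1\log^+L<\infty$, dominated convergence shows that $Q_0$, $Q_1$ and $I$ are continuous, including at $0$.

The following functions of $x$ are locally Lipschitz on $(0,1]$, and almost everywhere
$$\frac d{dx}\mathbf E_1\log^+(xL)=\frac{\chi_0'(x)}x,\qquad \frac d{dx}\mathbf E_0[(L\vee x)\log(L\vee x)]=(1+\log x)\chi_1'(x).$$
The factors $1/x$ and $1+\log x$ are continuous. Taking difference quotients and using (3.1), we get, everywhere on $(0,\bar\epsilon)$,
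$$Q_0'(u)=\frac{B(u)}{(1-u)^2},\qquad Q_1'(v)=\frac{\log[(1-v)A(v)]-Q_1(v)}{1-v}.$$
In particular, $B$ is integrable near $0$ and $Q_1'$ is locally Lipschitz. Put $r_-=\frac{1-v}{1-u}A(v)$ and $r_+=\frac{1-v}{1-u}B(u)$. Then (A.1) gives
$$\partial_uI=-\frac{r_+-1}{1-u},\qquad \partial_vI=-\frac{I-\log r_-}{1-v},\qquad \partial_u\partial_vI=\frac{r_+}{(1-u)(1-v)}.\tag{A.2}$$
The formula for $\partial_vI$ also holds at $u=0$.

**Sign of the mixed derivative.** If $I(u,v)=0$, the density $q_0^u=q_1^v$ dominates $\max\{(1-u)f_0,(1-v)f_1\}$. This function has integral $1$ at $u=v=\bar\epsilon$, and a strictly larger integral elsewhere in $[0,\bar\epsilon]^2$. So $I>0$ off that corner.

For interior $(u,v)$, the ratio $r=q_1^v/q_0^u\in[r_-,r_+]$ is therefore nonconstant, with mean $1$ under $q_0^u$. Hence $r_-<1<r_+$, and
$$I=\mathbf E_{q_0^u}[r\log r]\le\mathbf E_{q_0^u}(r-1)^2\le(r_+-1)(1-r_-)<(r_+-1)\log(1/r_-).$$
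The first inequality uses $\log r\le r-1$, and the second uses $\mathbf E_{q_0^u}[(r_+-r)(r-r_-)]\ge0$. By (A.2),
$$\omega(u,v):=-\partial_u\partial_v\log I=\frac{(r_+-1)\log(1/r_-)-I}{(1-u)(1-v)I^2}$$
is positive and continuous on $(0,\bar\epsilon)^2$.

**Integration.** The integral in (3.2) is finite, since $B$ is integrable near $0$ and $I(0)>0$. Its integrand is positive and continuous on $(0,\bar\epsilon)$. This gives the stated properties of $a$.

By (A.2), $(\log a)'(s)=(\partial_u\log I)(s,s)$. So for $u,v\in(0,\bar\epsilon)$,
$$\Gamma(u,v):=\log\frac{I(u,v)}{I(v)}-\log\frac{a(u)}{a(v)}=\int_v^u\!\int_v^s\omega(s,t)\,dt\,ds .$$
For either order of $u$ and $v$, this is the integral of $\omega$ over a triangle of area $(u-v)^2/2$. Thus $0\le\Gamma\le C(u-v)^2$ on $J^2$, which gives (4.2).

Choose $\delta>0$ so that the closed $\delta$-neighborhood $J'$ of $J$ lies in $(0,\bar\epsilon)$. For $v\in J$ we get $\Gamma\ge c\min\{|u-v|,\delta\}^2\ge c\delta^2(u-v)^2$. This extends to $u=0$ by continuity. The left side of (4.1) equals $(1-e^{-\Gamma})I(u,v)/I(v)$, and $I$ is bounded away from $0$ on $[0,\bar\epsilon]\times J$. This proves (4.1). ∎

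**Two facts used below.** The function $q_0^u-(1-u)f_0$ has mass $u$ and is supported where $\psi_{u,v}(L)$ is maximal. Therefore
$$\mathbf E_he^{\psi_{u,v}(L)}\le\mathbf E_{q_0^u}e^{\psi_{u,v}(L)}=1\qquad(h\in\mathcal H_{0,u}).\tag{A.3}$$

Next, for $v>0$ let $\mu_\epsilon(u,v)=(1-\epsilon)\mathbf E_1\psi_{u,v}(L)+\epsilon\,\psi_{u,v}(0)$. The function $q_1^v-(1-v)f_1$ is supported on $\{L<A(v)\}$, so $\mu_v(u,v)=I(u,v)$. The slope of $\mu_\epsilon$ in $\epsilon$ is then $(\log r_--I(u,v))/(1-v)=\partial_vI(u,v)$. Thus $\mu_\epsilon(u,v)$ is the tangent line of $I(u,\cdot)$ at $v$. Since $\partial_vI=Q_1'(v)+Q_0(u)$ and $Q_1'$ is Lipschitz on $J'$,
$$|\mu_\epsilon(u,v)-I(u,\epsilon)|\le C(\epsilon-v)^2\qquad(u\in[0,\bar\epsilon),\ \ \epsilon,v\in J').\tag{A.4}$$

### B. Proof of Theorem 4.1

Fix $u\in U$ and $h_0\in\mathcal H_{0,u}$. We show that $\mathbf E^{(\infty)}_{h_0}N\ge e^{ba(u)}$ for both schemes.

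For $N=N^{\rm win}$ we use the standard Shiryaev–Roberts argument; see [16] for composite nulls. Let
$$R_n=\sum_{v\in V}\sum_{S\ne\emptyset}e^{-\pi(u,v)-p_{|S|}}\sum_{w=1}^n\exp\Big\{\sum_{k\in S}Z^{u,v}_{k,n}(w)\Big\}.$$
By (A.3) and (3.3), $R_n-n$ is a supermartingale starting at $0$. At an alarm, $R_N\ge e^{ba(u)}$. If $\mathbf EN<\infty$, optional stopping and Fatou's lemma give $e^{ba(u)}\le\mathbf ER_N\le\mathbf EN$.

For $N=N^{\rm rec}$ we use an exponential moment bound, as in [20]. The variable $W^{u,v}_{k,n}$ is the maximum of $Z^{u,v}_{k,n}(w)$ over $0\le w\le n$. By (A.3), $\exp Z^{u,v}_{k,n}(w)$ is a supermartingale in $w$. Hence $\mathbf P(W^{u,v}_{k,n}\ge x)\le e^{-x}$, and so $\mathbf E\exp\{(1-1/b)W^{u,v}_{k,n}\}\le b$.

Independence across streams, (3.3) and Markov's inequality now give $\mathbf P(N=n)\le q:=\frac12e^{-ba(u)}$ for every $n$. Therefore
$$\mathbf EN\ge\sum_{n\ge0}(1-nq)^+\ge\frac1{2q}=e^{ba(u)} .$$

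Taking $u=0$ proves the first claim. For $\epsilon\in J$ and large $b$, take the smallest $u\in U$ with $u\ge\epsilon$. Then $\mathcal H_{0,\epsilon}\subset\mathcal H_{0,u}$ and $u-\epsilon\le1/b$. Since $a$ is Lipschitz on $J'$, we have $ba(u)\ge ba(\epsilon)-C$. ∎

### C. Proof of Theorem 4.2

Fix $\epsilon\in J$, $h_1\in\mathcal H_{1,\epsilon}$, a time $\nu$ and a set $S$ of size $m$. Let $v\in V$ be nearest to $\epsilon$. For large $b$, we have $v\in J'$ and $|v-\epsilon|\le\bar\epsilon/\beta$.

Generate each affected observation $X$ by first deciding, with probability $\epsilon$, that it is an outlier. Put $Y=0$ for an outlier and $Y=L(X)$ otherwise. List these variables in time order as $Y_1,Y_2,\dots$, with $m$ of them per time step. They are i.i.d. and independent of $\mathcal F_{\nu-1}$. For every $u$, we have $\psi_{u,v}(L(X))\ge\psi_{u,v}(Y)$, and the right side has mean $\mu_\epsilon(u,v)$.

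Let $Z_t(u)=\sum_{i\le t}\psi_{u,v}(Y_i)$. For $p\ge1/2$ define
$$\sigma(p)=\inf\{w\ge1:\ Z_{mw}(u)\ge ba(u)+p+2\pi(u,v)\text{ for all }u\in U\}.$$
Let $\varphi(x)=\min\{x,x^2/b\}$. This function is nondecreasing and $2$-Lipschitz on $[0,\infty)$, and $p/b\le2\varphi(p)$. Steps 1–3 prove that
$$\mathbf E\sigma(p)\le\frac{ba(\epsilon)+p}{mI(\epsilon)}+C\Big(1+\frac{\varphi(p)}m\Big).\tag{C.1}$$

**Step 1: comparison with one random walk.** Let $c_0$ be the constant in (4.1), and put
$$\theta(u)=\frac{a(u)}{a(\epsilon)}+\frac{c_0}2(u-\epsilon)^2 .$$
By Lemma 4.1 there is a constant $c_1>0$ such that, for all $u\in[0,\bar\epsilon)$,
$$c\le\theta(u)\le C,\qquad|\theta(u)-1|\le C|u-\epsilon|,\qquad I(u,\epsilon)-\theta(u)I(\epsilon)\ge2c_1(u-\epsilon)^2 .$$

Choose $u_0\in(0,\frac12\min J]$ with $Q_0(u_0)\le c_1(\frac12\min J)^2$. Let $\tilde\psi_u\le\psi_{u,v}$ be the score obtained by replacing $B(u)$ with $B(u\vee u_0)$. This changes nothing if $u\ge u_0$. If $u<u_0$, it lowers the mean by at most $Q_0(u_0)\le c_1(u-\epsilon)^2$. By (A.4),
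$$\mathbf E\big[\tilde\psi_u(Y)-\theta(u)\psi_{\epsilon,v}(Y)\big]\ge c_1(u-\epsilon)^2-C/b .$$

To control the fluctuations, put
$$\Delta_t=\sup_y\Big|\sum_{i\le t}\big(\mathbf 1\{Y_i>y\}-\mathbf P(Y_1>y)\big)\Big|.$$
Up to an additive constant,
$$\tilde\psi_u(y)=\int_{\log A(v)}^{\log B(u\vee u_0)}\mathbf 1\{y>e^z\}\,dz ,$$
and $\tilde\psi_\epsilon=\psi_{\epsilon,v}$. So the centered sum of the first $t$ values of $\tilde\psi_u-\theta(u)\psi_{\epsilon,v}$ is at most, in absolute value,
$$\Big(\Big|\log\frac{B(u\vee u_0)}{B(\epsilon)}\Big|+|\theta(u)-1|\log\frac{B(\epsilon)}{A(v)}\Big)\Delta_t\le C|u-\epsilon|\Delta_t .$$
Hence, for all $u$ and $t$,
$$Z_t(u)\ge\theta(u)Z_t(\epsilon)+c_1t(u-\epsilon)^2-Ct/b-C|u-\epsilon|\Delta_t .\tag{C.2}$$

**Step 2: a sufficient condition for stopping.** We have $a(u)\le\theta(u)a(\epsilon)$ and $\pi(u,v)\le3+C\sqrt b\,|u-\epsilon|$. Therefore
$$ba(u)+p+2\pi(u,v)\le\theta(u)\big(ba(\epsilon)+p\big)+C+C|u-\epsilon|(p+\sqrt b).\tag{C.3}$$
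The increments of $Z_t(\epsilon)$ are bounded by a constant. So $Z_t(\epsilon)\ge ba(\epsilon)$ forces $t\ge c_2b$, for a constant $c_2>0$. Put
$$\Omega=b\sup_{t\ge c_2b}\Delta_t^4/t^3 .$$
For $t\ge c_2b$, completing squares and using $|u-\epsilon|\le1$ gives
$$C|u-\epsilon|(\Delta_t+\sqrt b+p)-c_1t(u-\epsilon)^2\le C'\big(\Delta_t^2/t+1+\varphi(p)\big).$$
For such $t$ we also have $\Delta_t^2/t\le t/b+\Omega$, by the inequality of arithmetic and geometric means.

Combine these bounds with (C.2), (C.3) and $\theta\ge c$. For a suitable constant $C_1$, the single inequality
$$Z_t(\epsilon)\ge ba(\epsilon)+p+C_1\big(1+t/b+\varphi(p)+\Omega\big)\tag{C.4}$$
at $t=mw$ then implies $\sigma(p)\le w$.

**Step 3: taking expectations.** The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [10] states that $\mathbf P(\Delta_t>x)\le2e^{-2x^2/t}$ for any i.i.d. real sample. Hence $\mathbf E\Delta_t^4\le Ct^2$.

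The process $\Delta_t$ is a countable supremum of absolute values of martingales, so it is a submartingale. Doob's inequality gives $\mathbf E\max_{s\le t}\Delta_s^4\le Ct^2$. Summing over the ranges $2^jc_2b\le t<2^{j+1}c_2b$ yields $\mathbf E\Omega\le C$.

Let $\sigma_n=\sigma(p)\wedge n$. Inequality (C.4) fails at $t=m(\sigma_n-1)$, and the next $m$ increments add at most $Cm$. By Wald's identity and (A.4),
$$m\big(I(\epsilon)-C/b\big)\mathbf E\sigma_n\le ba(\epsilon)+p+C\big(m+\varphi(p)\big).$$
Take $b$ large, let $n\to\infty$ and use $p/b\le2\varphi(p)$. This proves (C.1).

**Step 4: the two schemes.** We have $\log2\le p_m\le\ell_m+3m$. So (C.1) gives the bound of the theorem for $\mathbf E\sigma$, where $\sigma=\sigma(p_m)$. In particular, $\mathbf E\sigma\le C(b+\log K)$.

For $N^{\rm win}$, cut the times from $\nu$ onward into blocks of length $w_b$, and start an independent copy of $\sigma$ in each block. The scheme has stopped by the first time that a copy terminates within its block. For large $b$, its conditional expected delay is therefore at most
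$$\frac{\mathbf E(\sigma\wedge w_b)}{\mathbf P(\sigma\le w_b)}\le\frac{\mathbf E\sigma}{1-\mathbf E\sigma/w_b}\le\mathbf E\sigma+C .$$

For $N^{\rm rec}$, each CUSUM dominates the corresponding moving sums, and $(1-1/b)^{-1}\le1+2/b\le2$. So the delay is at most $\sigma(p')$, where
$$p'=(1+2/b)p_m+2m\log b+4 .$$
Since $p'-p_m\le4\varphi(p_m)+Cm\log b$, the result follows from (C.1).

None of these bounds involves $h_0$ or the observations before $\nu$, so they apply to $\overline{\mathbf D}_{m,\epsilon}$. ∎

### D. Proof of Theorem 4.3

Write $I=I(u,v)$ and $r=q_1^v/q_0^u$. Let $\mathbf P_\infty$ be the law under which all data have density $q_0^u$.

We may assume that $T$ is bounded. Indeed, $T\wedge n$ has delay at most $d$, and $\log\mathbf E_\infty(T\wedge n)\uparrow G$. For large $n$, the hypothesis of (b) holds for $T\wedge n$ with $\kappa/2$ in place of $\kappa$.

Take $M=1$ for (a) and $M=\lfloor K/m\rfloor$ for (b). Fix disjoint groups $\mathcal K_1,\dots,\mathcal K_m$ of $M$ streams each. Put
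$$\Lambda_k(s,n)=\prod_{i=s}^nr(X_{k,i}),\qquad R_{k,n}=\sum_{s=1}^n\Lambda_k(s,n).$$

**Step 1: a random change.** Define a law $\mathbf P^*$ as follows. Choose $k_j$ uniformly from $\mathcal K_j$, independently for each $j$, and let $S=\{k_1,\dots,k_m\}$. Independently choose $\nu$ with probabilities $\mathbf P_\infty(T\ge\nu)/\mathbf E_\infty T$. This weighting is familiar from the optimality theory of the Shiryaev–Roberts rule [12]. Then generate the data with a change to $q_1^v$ at $(\nu,S)$, conditionally on $T\ge\nu$.

On $\mathcal F_T$, the data have density $R/(M^me^G)$ with respect to $\mathbf P_\infty$, where
$$R=\sum_{s\le T}\prod_{j=1}^m\sum_{k\in\mathcal K_j}\Lambda_k(s,T)\le\prod_{j=1}^m\sum_{k\in\mathcal K_j}R_{k,T}.$$
Let $\xi=\log^+(M^me^G/R)$. Then $\mathbf E^*\xi\le\mathbf E^*[M^me^G/R]\le1$, and
$$G+m\log M\le\xi+\sum_{j=1}^m\log\sum_{k\in\mathcal K_j}R_{k,T}.\tag{D.1}$$
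Put $w=T-\nu+1$ and $z_j=\log\Lambda_{k_j}(\nu,T)$. By Wald's identity,
$$\mathbf E^*z_j=I\,\mathbf E^*w\le Id.\tag{D.2}$$

**Step 2: fractional moments.** Fix $\eta\in(0,1]$ and let $\vartheta=1/(1+\eta)$. The numbers $\rho=\mathbf E_{q_0^u}r^\vartheta$ and $\rho'=\mathbf E_{q_0^u}r^{1-\vartheta}$ are less than $1$. By continuity they are bounded away from $1$ for $u,v\in J$.

Put $H_{k,n}=\sum_{s\le n}\Lambda_k(s,n)^\vartheta\ge R_{k,n}^\vartheta$. Then $H_{k,0}=0$ and $\mathbf E_\infty[H_{k,n+1}\mid\mathcal F_n]=\rho(1+H_{k,n})$. Hence
$$\mathbf E_\infty\sum_{n=0}^{T-1}H_{k,n}\le\mathbf E_\infty\sum_{n=0}^{T-1}H_{k,n+1}=\rho\,\mathbf E_\infty T+\rho\,\mathbf E_\infty\sum_{n=0}^{T-1}H_{k,n}.$$
By the choice of the law of $\nu$, this says that
$$\mathbf E^*[H_{k,\nu-1}\mid S]\le\rho/(1-\rho).\tag{D.3}$$

For the affected stream $k_j$,
$$\big(R_{k_j,T}\,e^{-z_j}\big)^\vartheta\le H_{k_j,\nu-1}+\sum_{i\ge0}\Lambda_{k_j}(\nu,\nu+i-1)^{-\vartheta}.$$
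The right side has mean at most $\rho/(1-\rho)+1/(1-\rho')$. So there are variables $\zeta_j\ge0$ such that
$$\log R_{k_j,T}\le z_j+\zeta_j,\qquad \mathbf E^*\zeta_j\le C_\eta .\tag{D.4}$$
With $M=1$ and $\eta=1$, relations (D.1), (D.2) and (D.4) prove (a).

**Step 3: the unaffected streams.** Now let $u,v\in J$. For $k\notin S$, (D.3) and the recursion for $H$ give $\mathbf E^*[H_{k,\nu-1+i}\mid S]\le\rho/(1-\rho)$ for all $i\ge0$. Thus
$$\Xi_j=\frac1M\sum_{i\ge1}e^{-\vartheta\eta i}\sum_{k\in\mathcal K_j\setminus\{k_j\}}H_{k,\nu-1+i}$$
has mean at most $C_\eta$, and
$$\Big(\sum_{k\in\mathcal K_j\setminus\{k_j\}}R_{k,T}\Big)^\vartheta\le Me^{\vartheta\eta w}\,\Xi_j .$$
Also, $\log r$ is bounded uniformly over $u,v\in J$. Hoeffding's inequality, summed over $i$, gives
$$\mathbf E^*\sup_{i\ge0}\big(|\log\Lambda_{k_j}(\nu,\nu+i-1)-iI|-\eta i\big)\le C_\eta .$$

Put $y=(1+\eta)\log M+\eta w$. After enlarging $\zeta_j$ and $C_\eta$, we have (D.4) together with
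$$|z_j-wI|\le\eta w+\zeta_j,\qquad \sum_{k\in\mathcal K_j\setminus\{k_j\}}R_{k,T}\le e^{y+\zeta_j}.$$
So (D.1) becomes
$$G+m\log M\le\xi+\sum_{j=1}^m\big(\log2+\zeta_j+\max\{z_j,y\}\big).\tag{D.5}$$

**Step 4: two cases.** Choose $\eta$ so small that, for all $u,v\in J$,
$$2\eta<I,\qquad(1+\eta)\Big(1+\frac{3\eta}{I-2\eta}\Big)\le1+\frac\kappa2 .$$
Let $\Theta=\xi+\sum_j(\log2+2\zeta_j)$, so that $\mathbf E^*\Theta\le Cm$.

If $w(I-\eta)\ge y$, then $y\le z_j+\zeta_j$ for every $j$. In this case (D.5) gives $G+m\log M\le\sum_jz_j+\Theta$.

If $w(I-\eta)<y$, then $w(I-2\eta)<(1+\eta)\log M$, and
$$\max\{z_j,y\}\le y+2\eta w+\zeta_j\le(1+\kappa/2)\log M+\zeta_j .$$
Now (D.5) gives $G\le\Theta+\frac\kappa2m\log M$. Since $G\ge\kappa m\log M$, it follows that $G\le2\Theta$ and $m\log M\le2\Theta/\kappa$. Moreover, $\sum_jz_j\ge-\sum_j\zeta_j\ge-\Theta$.

In both cases,
$$G+m\log M\le\sum_jz_j+(3+2/\kappa)\Theta .$$
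Take expectations, and use (D.2) and $m\log M\ge\ell_m-m\log2$. This proves (b). ∎

### E. Proof of Theorem 4.4

(a) For $\epsilon<\bar\epsilon$, Theorem 4.3(a) with $u=v=\epsilon$ gives
$$\log\mathrm{ARL}_\epsilon(T)\le mI(\epsilon)\mathbf D_{m,\epsilon}(T)+Cm.\tag{E.1}$$
The case $\epsilon=0$ shows that, for a calibrated family and every $\epsilon$, $\mathbf D_{m,\epsilon}(T_\gamma)\ge\mathbf D_{m,0}(T_\gamma)\to\infty$. Dividing (E.1) by the delay proves the first claim.

For $\epsilon\ge\bar\epsilon$, the density $(1-\bar\epsilon)\max\{f_0,f_1\}$ lies in both contamination classes. Using it as both $h_0$ and $h_1$, with $\nu=1$, gives $\mathrm{ARL}_\epsilon\le\mathbf D_{m,\epsilon}$. So the ratio tends to $0$.

(b) Suppose that $m\log(Kb/m)=o(b)$, which includes the case of fixed $K$. For $\epsilon\in(0,\bar\epsilon)$, Theorems 4.1 and 4.2 give
$$\log\mathrm{ARL}_\epsilon(N)\ge(a(\epsilon)-o(1))b,\qquad m\mathbf D_{m,\epsilon}(N)\le\Big(\frac{a(\epsilon)}{I(\epsilon)}+o(1)\Big)b .$$
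Both bounds also hold at $\epsilon=0$. The first is part of Theorem 4.1. The second follows from $\mathbf D_{m,0}\le\mathbf D_{m,\epsilon}$ and the continuity of $a/I$ at $0$.

By (E.1) and $m=o(b)$, both bounds are asymptotic equalities. This gives calibration and the value of the ratio.

(c) Suppose that $\mathrm{ARL}_\epsilon(T')\ge\mathrm{ARL}_\epsilon(N^{\rm win}(b))$. Put $\kappa=\frac12\min_Ja$. For large $b$, Theorem 4.1 gives
$$\log\mathrm{ARL}_\epsilon(T')\ge a(\epsilon)b-C\ge\kappa b\ge\kappa\ell_m .$$
By Theorem 4.3(b),
$$\mathbf D_{m,\epsilon}(T')\ge\frac{a(\epsilon)b+\ell_m}{mI(\epsilon)}-C .$$
Subtract this from the bound of Theorem 4.2. ∎

### F. Proof of Theorem 4.5

Let $G(\epsilon)=\log\mathrm{ARL}_\epsilon(T)$. Let $E\ge0$ be the supremum in the statement, which we may assume is finite. Since $\log m\le(m-1)\log2$ and $K/m\ge4$,
$$\ell_m-\ell_1=(m-1)\log(K/m)-\log m\ge\ell_m/4.\tag{F.1}$$

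For $v\in J$, consider the rule that stops when $\max_{w\le n}F(Z_n^{v,v}(w))\ge G(v)$. The first argument of Appendix B shows that its $\mathrm{ARL}_v$ is at least $e^{G(v)}$.

Suppose that $j$ streams change. By the coupling of Appendix C, the delay of this rule is at most the time a random walk takes to reach $G(v)+p_j$. The walk has drift $jI(v)$ and increments bounded by $Cj$. By Wald's identity, the mean of this time is at most $(G(v)+\ell_j)/(jI(v))+C$. The definition of regret now gives
$$jI(v)\,\overline{\mathbf D}_{j,v}(T)\le G(v)+\ell_j+Cm(1+E),\qquad j\in\{1,m\}.$$

On the other hand, for $u\in J$ we have $G(u)\ge\kappa\ell_j$, and Theorem 4.3(b) gives
$$G(u)+\ell_j\le jI(u,v)\,\overline{\mathbf D}_{j,v}(T)+Cj .$$
Combine the last two displays with (4.2) and $G(v)+\ell_j\le(1+1/\kappa)b$. For all $u,v\in J$,
$$\frac{G(u)+\ell_j}{a(u)}-\frac{G(v)+\ell_j}{a(v)}\le Cb(u-v)^2+Cm(1+E).$$

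Take $u=v+\delta$ with $\delta>0$. Add this inequality for $j=m$ to the one for $j=1$ with $u$ and $v$ interchanged. The terms in $G$ cancel, leaving
$$(\ell_m-\ell_1)\Big(\frac1{a(u)}-\frac1{a(v)}\Big)\le Cb\delta^2+Cm(1+E).$$
By (F.1) and Lemma 4.1, the left side is at least $c\ell_m\delta$. Choose $\delta=c'\ell_m/b$ with $c'$ small. Such $u,v$ exist in $J$, because $\ell_m\le b$. We obtain $1+E\ge c\,\ell_m^2/(mb)$. Together with $E\ge0$, this is the claimed bound.

For $N^{\rm win}(b)$, Theorem 4.1 gives $G\ge cb$ on $J$. Relation (E.1) and Theorem 4.2, both for one affected stream, give $G\le Cb$, since $\ell_1\le\ell_m\le b$. Finally, Theorem 4.4(c) and $\log^2K\le Cm\log^2(K/m)$ give the matching upper bound. ∎

### G. Proof of Theorem 5.1

(a) Let $\epsilon\in(\bar\epsilon,1)$. Then $\int\max\{(1-\epsilon)f_0,(1-v)f_1\}<1$ at $v=\bar\epsilon$, and hence also for some $v<\bar\epsilon$. So there is a density $h\in\mathcal H_{0,\epsilon}\cap\mathcal H_{1,v}$. A change to $h$ in all streams at time $1$ shows that
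$$\mathrm{ARL}_\epsilon(T_\gamma)\le\mathbf E^{(\infty)}_hT_\gamma\le\mathbf D_{K,v}(T_\gamma).$$
Thus $\epsilon^*(T)\le\bar\epsilon$. Both schemes meet the delay condition by Theorem 4.2. They have $\epsilon^*\ge\bar\epsilon$ by Theorem 4.1, since $a>0$.

(b) Let $G_\gamma(u)=\log\mathrm{ARL}_u(T_\gamma)$. When all streams change, Lorden's delay depends on $h_0$ only through its null sets. The densities $q_0^u$ and $f_0$ have the same null sets, so $\mathbf D_K(T_\gamma;q_0^u,q_1^v)\le\mathbf D_{K,v}(T_\gamma)$ for every $u<\bar\epsilon$.

By hypothesis, $G_\gamma(v)\sim KI(v)\mathbf D_{K,v}(T_\gamma)$, and this tends to infinity by Appendix E. Theorem 4.3(a) therefore gives
$$\limsup_{\gamma\to\infty}\frac{G_\gamma(u)}{G_\gamma(v)}\le\frac{I(u,v)}{I(v)}\qquad\big(u\in[0,\bar\epsilon),\ v\in(0,\bar\epsilon)\big).\tag{G.1}$$

For $u,v>0$, divide the interval between them into $n$ equal steps. Apply (G.1) and (4.2) to each step and multiply. This gives
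$$\limsup_{\gamma\to\infty}\frac{G_\gamma(u)}{G_\gamma(v)}\le\frac{a(u)}{a(v)}\Big(1+\frac C{n^2}\Big)^n .$$
Let $n\to\infty$, and then interchange $u$ and $v$. It follows that $G_\gamma(u)/G_\gamma(v)\to a(u)/a(v)$.

We have $G_\gamma(v)\le G_\gamma(0)$. By (G.1) with $u=0$, all limit points of $G_\gamma(v)/G_\gamma(0)$ thus lie in $[I(v)/I(0,v),\,1]$. As $v\downarrow0$, this interval shrinks to $\{1\}$ and $a(v)\to1$. Hence $G_\gamma(u)/G_\gamma(0)\to a(u)$. Calibration gives the first limit in the theorem, and the hypothesis on the WAE gives the second. ∎
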